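\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Quantum Switches in a W-Topology:\\ The Price of Non-Idling and Non-Monotone Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matching queue of Zubeldia, Jhunjhunwala and Maguluri for a quantum switch in a W-topology, where two types of requests compete for the decohering qubits of a shared node. Their analysis establishes the throughput optimality of Max-Weight within the class of non-idling policies. We determine, up to a factor of about two, the worst-case cost of this restriction. If the shared node generates at most $K$ qubits per slot, the fraction of the full capacity region that Max-Weight guarantees lies between $1/(4+\sqrt K)$ and $2/\sqrt K$ when abandonments may be correlated, and is $\Theta(\sqrt{\log K/K})$ when they are independent. The upper bounds hold for every non-idling policy.

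We also show that additional traffic can stabilize this switch. Suppose that abandonments are independent, and that the abandonment probability of the shared qubits is less than one but larger than that of the other qubits. Then there are bounded qubit arrival distributions for which every non-idling policy goes from stable to unstable and back to stable as one Poisson request rate increases. For all other abandonment probabilities, additional requests of one type never increase the throughput of the other type when that type is infinitely backlogged and has priority.
\end{abstract}

\tableofcontents

\section{Introduction}

Much of the theory of packet switches rests on the observation that there is no reason to postpone a transmission. Max-Weight looks only at the present slot, and yet it stabilizes every load in the interior of the capacity region \cite{TE}. In an input-queued switch, even an arbitrary maximal matching loses at most a factor of two \cite{DP}. These facts rely on service being a resource that cannot be saved for later.

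A quantum switch can save its resource, although only for a while. It generates entangled pairs of qubits with each of its nodes and keeps them in memory until they decohere. To connect two nodes, it consumes one stored qubit for each of them. The same structure appears in assemble-to-order systems whose components are perishable.

Zubeldia, Jhunjhunwala and Maguluri \cite{ZJM} modeled such a switch as a network of matching queues with general arrival distributions and possibly correlated abandonments. They analyzed the W-topology, in which requests of type 1 connect nodes 1 and 2, and requests of type 2 connect nodes 2 and 3. We call node 2 the \emph{hub}. Under the standing assumption that the switch never postpones a feasible matching, they conclude that Max-Weight is throughput optimal. Their stability region is bounded in part by an implicitly defined curve $\lambda_1=C_1(\lambda_2)$, which gives the throughput of infinitely backlogged, high-priority requests of type 1 when requests of type 2 arrive at rate $\lambda_2$.

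Our goal is to find out how far this result can be strengthened in the same topology. One may hope to remove the non-idling assumption, perhaps at the cost of a constant factor. One may also hope that the curve $C_1$ has a simple shape. Indeed, two remarks in the arXiv version of \cite{ZJM} state that it is decreasing and that the stability region is convex. We show that both hopes fail, and we prove positive results that delimit the failures.

The starting point is an observation made in \cite{ZJM}: a low-priority request can take a hub qubit that a high-priority request would have used later. Two things amplify this effect. First, one type of request may be limited by how \emph{many} hub qubits there are, and the other by how \emph{often} there is one. Second, a request of type 2 also consumes a qubit of node 3, and this protects the hub from later requests of type 2.

\subsection{Our contribution}

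\begin{enumerate}
\item \textbf{The price of non-idling.} We consider switches whose hub arrivals $S_2$ satisfy $\E[S_2^2]/\E[S_2]\le K$, which includes the case $S_2\le K$ (Theorem~\ref{thm:price}).
\begin{itemize}
\item[(i)] Max-Weight stabilizes any fraction below $1/(4+\sqrt K)$ of the capacity region, whatever the other parameters are. Any fraction above $2/\sqrt K$ can be out of reach for all non-idling policies.
\item[(ii)] With independent abandonments, the worst-case fraction lies between $1/\sqrt2-o(1)$ and $1+o(1)$ times $\sqrt{\ln K/K}$. Thus correlation changes the order of the loss.
\end{itemize}
\item \textbf{The shape of the stability region.} Here abandonments are independent, with probability $\gamma_2$ at the hub and $\gamma_1$ elsewhere.
\begin{itemize}
\item[(i)] The curve $C_1$ is non-increasing for all qubit arrival distributions if and only if $\gamma_2\le\gamma_1$ or $\gamma_2=1$. In all remaining cases, there is a switch in which removing requests destabilizes every non-idling policy (Theorem~\ref{thm:shape}).
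\item[(ii)] We compute the limit of the curve for a family of switches with large batches (Theorem~\ref{thm:curve}). For suitable parameters, it falls from its maximum almost to zero and then returns almost to its maximum.
\end{itemize}
\item \textbf{Methodological contribution.} We prove the stability of Max-Weight without fluid limits and without computing $C_1$. We treat the shorter request queue as an adversary that removes hub qubits, bound the damage by a moment inequality, and use the Lagrange multiplier of that inequality to build a Lyapunov function.
\end{enumerate}

Our proofs do not use the stability theorems of \cite{ZJM}.

\subsection{Previous work}

The queueing analysis of quantum switches goes back to \cite{VGNT}. When qubits live for a single slot, a Max-Weight policy is throughput optimal \cite{VT}; see also \cite{VPT} for capacity regions with and without decoherence. The model, the Max-Weight rule and the backlogged systems used here are those of \cite{ZJM}.

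The closest later work is by Bhambay, Vasantam and Walton \cite{BVW}. They characterize the capacity region of networks whose service is a finite Markov decision process, construct a throughput optimal policy, and show that Max-Weight can be suboptimal because it does not plan ahead. That idling can help in a quantum switch is therefore known. Their main example has periodic arrivals and a request that needs three resources, and they point to \cite{ZJM} for models in which Max-Weight is maximally stable. We show that the loss is unbounded in that very model, and we find its worst-case order. Srikant \cite{Sri} proves that an LP-based policy achieves a parameter-dependent fraction of capacity in general topologies with Bernoulli qubit arrivals. We are not aware of earlier matching bounds for Max-Weight with batch arrivals.

In assemble-to-order systems, non-idling policies are known as no-holdback rules, and \cite{LSZ} identifies cost and product structures for which they are optimal. Non-monotone stability regions are known for multiclass networks under particular priority disciplines \cite{Dumas}, and particular matching policies can destabilize two-way matching queues \cite{MP}. In our example there is no routing, only two queues can grow, and the non-monotonicity is common to all non-idling policies.

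We use several standard tools: the construction of Loynes \cite{Loynes}, Foster's criterion \cite{MT}, Lyapunov functions adapted to the boundaries of a quadrant \cite{FMM}, size biasing, and couplings that follow a single extra item.

\subsection{Notation}

We write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and $a\wedge b=\min\{a,b\}$. The $K$-th harmonic number is $H_K$. Vectors are in bold face. We drop the time index of an i.i.d.\ sequence when only its distribution matters.

\section{Three-way matching in a W-topology}\label{sec:model}

\subsection{Model}

Time is discrete. There are two request queues $N_1,N_2$ and three qubit queues $Q_1,Q_2,Q_3$. They are fed by mutually independent i.i.d.\ sequences $A_1,A_2$ and $S_1,S_2,S_3$ of non-negative integers, with finite second moments and with means $\lambda_1,\lambda_2\ge0$ and $\mu_1,\mu_2,\mu_3>0$. In each slot, abandonments come first, then arrivals, and then matchings. Unless stated otherwise, the system starts empty.

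Let $Z^{(j)}_\ell(t)$ indicate that the $\ell$-th qubit of queue $j$ abandons in slot $t$. The indicators of the hub form an exchangeable family with mean $\gamma_2\in(0,1]$. Those of queues 1 and 3 together form an exchangeable family with mean $\gamma_1\in(0,1]$. The two families are i.i.d.\ over slots, and independent of each other and of the arrivals. Abandonments are \emph{independent} if all the indicators are. The number of survivors out of $q$ qubits is
\[ \Theta_j^t(q)=\sum_{\ell=1}^q\big(1-Z_\ell^{(j)}(t)\big), \]
which is a non-decreasing and $1$-Lipschitz function of $q$.

An attempt of type 1 needs a waiting request of type 1, and it consumes one qubit from each of queues 1 and 2. An attempt of type 2 does the same with queues 2 and 3. Each attempt removes its request with probability $p\in(0,1]$, independently of everything else. There is no limit on the numbers $M_1(t),M_2(t)$ of attempts in slot $t$. For instance, the hub evolves as
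\[ Q_2(t+1)=\Theta_2^t(Q_2(t))+S_2(t)-M_1(t)-M_2(t). \]
By a \emph{switch} we mean a choice of $p$ and of the distributions of qubit arrivals and abandonments.

A \emph{policy} is any non-anticipating, possibly randomized, rule for making attempts. It is \emph{non-idling} if $N_1Q_1Q_2=N_2Q_2Q_3=0$ at the end of every slot. \emph{Max-Weight} first makes all possible attempts for the type with the larger value of $N_i(t)+A_i(t)$, and then all possible attempts for the other type. Ties are broken by a fair coin.

A policy is \emph{stable} if the distributions of $(\mathbf N(t),\mathbf Q(t))$, $t\ge0$, are tight. For a time-homogeneous Markov chain, this means that it almost surely enters a positive recurrent class. The \emph{capacity region} $\Lambda$ of a switch is the set of all $(\lambda_1,\lambda_2)$ such that some policy is stable for some request distributions with these means.

\subsection{Infinitely backlogged systems}

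Consider the two-sided queue that starts empty and matches the qubits of queue 1 with those of the hub as soon as possible. Let $G_1(T)$ be its expected number of matchings in $T$ slots. Define $G_2(T)$ in the same way using queue 3, and $G_{1,2}(T)$ using queues 1 and 3 pooled together. In the notation of \cite{ZJM}, the limits of $pG_1(T)/T$, $pG_2(T)/T$ and $pG_{1,2}(T)/T$ are $C_1(0)$, $C_2(0)$ and $C_{1,2}$.

\begin{lemma}\label{lem:outer}
Starting one of these two-sided queues from a non-empty state does not reduce its expected number of matchings. The three limits exist and lie in $(0,p\mu_2]$. Every $(\lambda_1,\lambda_2)\in\Lambda$ satisfies
\[ \lambda_1\le C_1(0),\qquad \lambda_2\le C_2(0),\qquad \lambda_1+\lambda_2\le C_{1,2}. \]
\end{lemma}

The proof is a path-wise comparison, given in Appendix~\ref{app:outer}.

In the \emph{partially backlogged system}, we have $N_1\equiv\infty$, and the switch is non-idling with strict priority to type 1. We let
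\[ C_1(\lambda_2)=\liminf_{T\to\infty}\frac pT\sum_{t<T}\E[M_1(t)], \]
keeping in mind that the whole distribution of $A_2$ enters this definition. In \cite{ZJM}, this quantity is considered for $\lambda_2<\underline C_2$, where $\underline C_2$ is the throughput of type 2 when both types are infinitely backlogged and type 1 has priority.

\section{The price of non-idling}\label{sec:price}

We measure the burstiness of the hub by
\[ \kappa=\E[S_2^2]/\E[S_2], \]
which is the mean size of the batch containing a typical qubit. Let $\rho(K)$ be the supremum of the $\rho\in[0,1]$ with the following property: in every switch with $\kappa\le K$, Max-Weight is stable for all request distributions with means in $\rho\Lambda$. Define $\rho_{\rm ind}(K)$ in the same way for switches with independent abandonments.

\begin{theorem}\label{thm:price}
For every integer $K\ge2$,
\[ \frac1{4+\sqrt K}\le\rho(K)\le\frac2{\sqrt K}. \]
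Moreover, as $K\to\infty$,
\[ \Big(\frac1{\sqrt2}-o(1)\Big)\sqrt{\frac{\ln K}K}\le\rho_{\rm ind}(K)\le\frac{1+\sqrt{H_K}}{\sqrt K}. \]
The upper bounds remain valid if we require $S_2\le K$ and replace Max-Weight by the best non-idling policy for each instance.
\end{theorem}

The theorem follows at once from Lemma~\ref{lem:outer} and the next two propositions.

\subsection{A guarantee for Max-Weight}

\begin{proposition}\label{prop:lower}
Suppose that $\kappa\le K$, and that one of the following holds.
\begin{itemize}
\item[(a)] $\rho=1/(4+\sqrt K)$.
\item[(b)] Abandonments are independent, $\rho=\eta\sqrt{\ln K/K}$ with $0<\eta<1/\sqrt2$, and $K$ exceeds a threshold that depends only on $\eta$.
\end{itemize}
If $\lambda_1<\rho C_1(0)$, $\lambda_2<\rho C_2(0)$ and $\lambda_1+\lambda_2<\rho C_{1,2}$, then Max-Weight is stable.
\end{proposition}

When $N_1$ is much larger than $N_2$, type 1 has the first claim on every new hub qubit, so type 2 can only harm it by reducing the stock at the hub. If at most a fraction $\rho$ of the hub qubits is used, the mean stock falls by at most the same fraction. The value of the stock to type 1 is a concave function of its size, so the most harmful removals are those that empty a small stock. The bound on $\kappa$ prevents the remaining stock from being concentrated on very rare occasions. The proof is given in Appendix~\ref{app:lower}.

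\subsection{A switch that defeats all non-idling policies}

Fix an integer $K\ge2$ and a constant $\sigma>0$, and let $h>0$ be small. Take $p=1$, $\gamma_1=1$, $\gamma_2=h$, and
\begin{equation}\label{eq:exA}
S_1\sim Ber(h^2),\qquad
S_2=\begin{cases}K&\text{with probability }h^2,\\ 1&\text{with probability }\sigma h^2,\\ 0&\text{otherwise,}\end{cases}
\qquad S_3\equiv K.
\end{equation}
We consider two versions. In the first, all stored hub qubits abandon together, and we set $H=1$. In the second, they abandon independently, and we set $H=H_K$.

\begin{proposition}\label{prop:upper}
In either version, let $\rho>(1+\sqrt H)/\sqrt K$. There are $\sigma$, $h$, and Bernoulli request arrivals with means in $\rho\Lambda$, for which no non-idling policy is stable.
\end{proposition}

We will take $\sigma$ of order $\rho K$. For small $\rho$, the large batches then contain most of the hub qubits, while the single qubits account for most of the time during which the hub can be non-empty. A good policy gives the batches to type 2 and saves the single qubits for the rare qubits of node 1. A non-idling policy cannot do this. Requests of type 2 accumulate between batches and absorb almost every single qubit on arrival. This reduces the availability of the hub from about $\sigma h$ to about $(H+\sqrt H)h$. The proof is given in Appendix~\ref{app:upper}.

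\begin{remark}
Theorem 2(ii) of \cite{ZJM} asserts transience outside the Max-Weight region under any matching policy, in a model where policies are non-idling by assumption. Proposition~\ref{prop:upper} does not contradict it. It shows that the assumption cannot be removed, even at the cost of a constant factor.
\end{remark}

\section{The shape of the stability region}\label{sec:shape}

Throughout this section, abandonments are independent. For $\gamma_j<1$, we write $\beta_j=-\ln(1-\gamma_j)$.

\begin{theorem}\label{thm:shape}
Fix $\gamma_1,\gamma_2\in(0,1]$, and let abandonments be independent.
\begin{itemize}
\item[(i)] Suppose that $\gamma_2\le\gamma_1$ or $\gamma_2=1$. In every switch, $C_1$ does not increase when $A_2$ is replaced by a stochastically larger random variable.
\item[(ii)] Suppose that $\gamma_1<\gamma_2<1$. There are a switch with $p=1$ and bounded qubit arrivals, and rates $\lambda_1>0$ and $0<\lambda_2<\lambda_2'<\underline C_2$, such that with Poisson requests
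\[ C_1(\lambda_2)<\lambda_1<C_1(\lambda_2'). \]
Every non-idling policy is stable at $(\lambda_1,0)$ and at $(\lambda_1,\lambda_2')$. At $(\lambda_1,\lambda_2)$, every non-idling policy has $\liminf_t N_1(t)/t>0$ almost surely.
\item[(iii)] Let $\epsilon\in(0,1/2)$. If $\gamma_1<\gamma_2<1$ and $\beta_1/\beta_2$ is below a threshold that depends only on $\epsilon$, the example in (ii) can be chosen so that
\[ C_1(\lambda_2)<\epsilon\,C_1(0)\qquad\text{and}\qquad C_1(\lambda_2')>(1-\epsilon)\,C_1(0). \]
\end{itemize}
\end{theorem}

In particular, the stability region of Max-Weight need not be convex. We discuss part (i) first, and then derive the other two parts from an explicit formula.

\subsection{Monotone case}

An additional request of type 2 removes a hub qubit and a qubit of node 3 when it is served. Losing the first harms type 1, and losing the second can help it. When $\gamma_2\le\gamma_1$, we can couple their lifetimes so that the qubit of node 3 would never have outlived the hub qubit. The helpful effect then never appears without the harmful one. Appendix~\ref{app:mono} turns this into a proof of Theorem~\ref{thm:shape}(i).

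\subsection{Non-monotone case}

Fix $\gamma_1,\gamma_2\in(0,1)$ and $r>0$. For a large even integer $K$, put $n=\ln K$, take $p=1$, and let
\begin{equation}\label{eq:exB}
S_1\equiv1,\qquad S_2\sim K\cdot Ber(1/n^2),\qquad S_3\sim K\cdot Ber(r/n).
\end{equation}
Requests of type 2 are Poisson. Requests of type 1 have any distribution allowed by the model. For $x\in[0,1]$, define
\[ \varphi(x)=1-x+\frac{\beta_2}{r}\,e^{-r(1-x)/\beta_1}\big(1-e^{-rx/\beta_2}\big). \]

\begin{theorem}\label{thm:curve}
In the switch \eqref{eq:exB}, fix $x\in(0,1)$ and $y>0$, and let $\lambda_1=y/(\beta_2n)$. The following hold for all sufficiently large $K$.
\begin{itemize}
\item[(i)] If $y<\varphi(x)$ and $\lambda_2=K^x$, every non-idling policy is stable.
\item[(ii)] If $y>\varphi(x)$ and $\lambda_2=K^x$, every non-idling policy has $\liminf_tN_1(t)/t>0$ almost surely.
\item[(iii)] If $y<1$ and $\lambda_2\le K^x$, some policy is stable. If $y<1$ and $\lambda_2=0$, every non-idling policy is stable.
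\end{itemize}
Moreover, $K^x<\underline C_2$ for large $K$, and as $K\to\infty$,
\[ \beta_2n\,C_1(0)\to1,\qquad \beta_2n\,C_1(K^x)\to\varphi(x). \]
\end{theorem}

Type 1 is served about once per slot while a hub batch lasts. Requests of type 2 hardly affect the batch until it has decayed to about $K^x$ qubits, which gives the term $1-x$. At that point, they take the rest of the batch if node 3 holds more than $K^x$ qubits. Otherwise, they have already emptied queue 3, and the batch survives until it expires or queue 3 is refilled. This gives the second term of $\varphi$, which grows with the request rate. The proof is given in Appendix~\ref{app:curve}.

\begin{proof}[Proof of Theorem~\ref{thm:shape}(ii) and (iii)]
Since $1-e^{-u}\le u$, we have $0<\varphi\le1$. Differentiating,
\[ \varphi'(1)=\Big(\frac{\beta_2}{\beta_1}-1\Big)\big(1-e^{-r/\beta_2}\big), \]
which is positive exactly when $\gamma_2>\gamma_1$. In that case there are $0<x<x'<1$ and $y$ with $\varphi(x)<y<\varphi(x')$. Part (ii) follows from Theorem~\ref{thm:curve} with $\lambda_2=K^x$ and $\lambda_2'=K^{x'}$.

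For part (iii), put $\delta=\sqrt{\beta_1/\beta_2}$, $r=\sqrt{\beta_1\beta_2}$ and $x=1-\epsilon/2$. Then $\varphi(x)\le\epsilon/2+e^{-\epsilon/(2\delta)}$ and $\varphi(1)=(1-e^{-\delta})/\delta$. For small $\delta$, we get $\varphi(x)<\epsilon$, and $\varphi(x')>1-\epsilon$ for $x'$ close to one. Now take $y=1/2$.
\end{proof}

The same family shows that the unbounded loss in Section~\ref{sec:price} does not depend on having very different abandonment probabilities.

\begin{corollary}
Fix any $\gamma_1,\gamma_2\in(0,1)$, possibly equal, and any $\rho\in(0,1)$. There are a switch with independent abandonments, and Poisson requests with means in $\rho\Lambda$, for which no non-idling policy is stable.
\end{corollary}

\begin{proof}
Take $x=1-\rho/4$, and $r$ so large that $\varphi(x)<\rho/2$. Apply Theorem~\ref{thm:curve}(ii) with $y=\rho/2$. For $x'\in(x,1)$ and large $K$, we have $K^x/\rho\le K^{x'}$. Part (iii), with $x'$ and $y=1/2$, shows that the rates divided by $\rho$ belong to $\Lambda$.
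\end{proof}

\section{Conclusions and future work}

In the W-topology, non-idling has a worst-case cost of order $\sqrt K$ when the burstiness of the hub is at most $K$, and of order $\sqrt{K/\log K}$ under independent abandonments. Under independent abandonments, the order of $\gamma_1$ and $\gamma_2<1$ also decides whether additional requests of one type can help the other.

Two questions remain. The constants in Theorem~\ref{thm:price} differ by asymptotic factors of $2$ and $\sqrt2$. Closing these gaps may require using more about the shorter queue than the number of qubits it consumes. Also, our non-monotone example uses very large batches, and we do not know whether the same effect occurs with Bernoulli qubit arrivals.

\appendix

\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}

Let $(U_1,U_2)$ be a two-sided queue that matches as soon as possible, from any initial state. Let $(U_1',U_2')$ start empty and have the same arrivals and survival maps. It may make any feasible matchings, and it may discard items. Let $\Delta$ be the cumulative number of matchings in the first system minus that in the second. We claim that
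\[ \Delta\ge0\qquad\text{and}\qquad U_j'\le U_j+\Delta,\quad j=1,2. \]
Arrivals preserve these inequalities. So do abandonments, because survival maps are non-decreasing and $1$-Lipschitz. At the matching step, the first system makes $M=U_1\wedge U_2$ matchings, and the second makes $M'\le U_1'\wedge U_2'\le M+\Delta$. Hence the new difference $\Delta+M-M'$ is non-negative, and $U_j'-M'\le(U_j-M)+(\Delta+M-M')$. This proves the claim, and with it the first assertion.

It follows that each function $G$ is superadditive. Since $G(1)>0$ and $G(T)\le\mu_2T$, the second assertion follows from Fekete's lemma.

Under any policy, each of the pairs $(Q_1,Q_2)$, $(Q_3,Q_2)$ and $(Q_1+Q_3,Q_2)$ is a system of the second kind. For the last pair, list the indicators of the qubits present in queues 1 and 3 first, followed by the unused indicators of queue 1. By exchangeability, this gives a survival map with the distribution of $\Theta^t_1$, independent of the past. Thus the expected numbers of attempts of type 1, of type 2, and in total are at most $G_1(T)$, $G_2(T)$ and $G_{1,2}(T)$.

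Finally, under a stable policy, $N_i(T)/T\to0$ in probability. This ratio is bounded by the uniformly integrable variables $T^{-1}\sum_{t<T}A_i(t)$, so it also converges in mean. By Wald's identity,
\begin{equation}\label{eq:rate}
\lambda_i=\lim_{T\to\infty}\frac pT\sum_{t<T}\E[M_i(t)],
\end{equation}
which gives the last assertion. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Write $\gamma=\gamma_2$, and extend the arrivals and abandonments to negative times. Let $X(\cdot)$ be the stationary solution of
\[ X(t+1)=\Theta_2^{t+1}\big(X(t)+S_2(t)\big), \]
obtained as the increasing limit of solutions started from zero in the remote past. This is the hub stock just after the abandonments, when no matchings are ever made. Its mean is $m=(1-\gamma)\mu_2/\gamma$.

Two given qubits both survive a slot with probability at most $1-\gamma$. Hence, for a solution started from zero, the second factorial moments $F_t$ satisfy $F_{t+1}\le(1-\gamma)\big(F_t+2m\mu_2+(K-1)\mu_2\big)$. By monotone convergence,
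\begin{equation}\label{eq:fact}
\E[X(X-1)]\le m(2m+K-1).
\end{equation}

\subsection{A moment inequality}

\begin{lemma}\label{lem:moment}
Assume (a) or (b). Let $Y$ be an integer-valued random variable with $0\le Y\le X$ and $\E[X-Y]\le\rho m$. Then $\E[Y\wedge b]\ge\rho\,\E[X\wedge b]$ for every integer $b\ge1$.
\end{lemma}

\begin{proof}
Suppose that $y:=\E[Y\wedge b]<\rho\,\E[X\wedge b]$. Then $m>0$. Since $\E[X\wedge b]$ is at most $b$ and at most $y+\rho m$,
\begin{equation}\label{eq:ysmall}
y<\rho b\qquad\text{and}\qquad y<\frac{\rho^2m}{1-\rho}.
\end{equation}
We have $Y^2\le(Y\wedge b)\,X\big(1+(X-1)/b\big)$. The Cauchy--Schwarz inequality and \eqref{eq:fact} give
\[ (1-\rho)^2m^2\le(\E Y)^2\le ym\Big(1+\frac{2m+K-1}b\Big). \]
Dividing by $m$ and using $y/b<\rho$, we obtain
\begin{equation}\label{eq:ylarge}
(1-4\rho)m\le y\Big(1+\frac{K-1}b\Big)\le yK.
\end{equation}

In case (a), \eqref{eq:ysmall} and \eqref{eq:ylarge} give $(1-4\rho)(1-\rho)<\rho^2K=(1-4\rho)^2$. This is impossible because $0<\rho<1/4$.

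In case (b), they give $(1-4\rho)(1-\rho)<\rho^2(1+K/b)$, so $b\le\ln K$ for large $K$. Then \eqref{eq:ylarge} and $y<\rho b$ yield $m\le2\rho K\ln K$. Put $d=\rho K$, so that $1+m+d\le K^{1/2+o(1)}$. Here and below, the $o(1)$ terms depend only on $\eta$ and $K$. Since $Y/(X+d)\le Y\wedge 1$,
\begin{equation}\label{eq:ratio}
y\ge\E\Big[\frac Y{X+d}\Big]\ge\E\Big[\frac X{X+d}\Big]-\frac{\rho m}d=\E\Big[\frac X{X+d}\Big]-\frac mK.
\end{equation}

Let $u_a=(1-\gamma)^a$. With independent abandonments, $X$ has the distribution of the number of survivors when each qubit that arrived $a\ge1$ slots ago survives independently with probability $u_a$. Given that the batch of age $a$ had size $k$ and that a specified member of it survives, the mean of $X$ is at most $1+m+ku_a$. We sum over qubits and apply Jensen's inequality twice, first to $X$ and then to the size-biased distribution of $k$, whose mean is $\kappa\le K$. This gives
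\[
\E\Big[\frac X{X+d}\Big]\ge\sum_{a\ge1}\sum_{k\ge1}\frac{k\,\PP(S_2=k)\,u_a}{1+m+d+ku_a}\ge\sum_{a\ge1}\frac{\mu_2u_a}{1+m+d+Ku_a}.
\]
Since $\mu_2u_a=m(u_{a-1}-u_a)$, the last sum is at least
\[ m\int_0^1\frac{du}{1+m+d+Ku}\ge\frac mK\ln\frac K{1+m+d}. \]
By \eqref{eq:ratio}, $y\ge(\frac12-o(1))\,m\ln K/K$. But \eqref{eq:ysmall} gives $y<(\eta^2+o(1))\,m\ln K/K$, and $\eta^2<1/2$. This is a contradiction for large $K$.
\end{proof}

\subsection{Service of the longer queue}

\begin{lemma}\label{lem:service}
Assume (a) or (b). There is a constant $c_1\ge0$ such that the partially backlogged system satisfies, for every initial state and every $T\ge1$,
\[ \E\sum_{t<T}\Big[M_1(t)+c_1\big(M_1(t)+M_2(t)\big)\Big]\ge\rho\,G_1(T)+c_1\mu_2\Big(\rho T-\frac1\gamma\Big). \]
\end{lemma}

\begin{proof}
Define
\[ Y(t)=X(t)\wedge\Theta_2^t(Q_2(t)),\quad W(t)=\big(S_1(t)-S_2(t)\big)^+,\quad \ell(t)=W(t)\wedge X(t)-W(t)\wedge Y(t). \]
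Since type 1 is backlogged and has priority,
\begin{equation}\label{eq:M1}
M_1(t)=\big(\Theta_1^t(Q_1(t))+S_1(t)\big)\wedge\big(\Theta_2^t(Q_2(t))+S_2(t)\big)\ge W(t)\wedge Y(t).
\end{equation}

\emph{Step 1: comparison with a two-sided queue.} Let $(Q_1^0,Q_2^0)$ be the two-sided queue that defines $G_1$, driven by the same arrivals and survival maps, and let $M^0(t)$ be its matchings. By monotonicity, $\Theta_2^t(Q_2^0(t))\le X(t)$. If $Q_2^0(t)=0$, then $M^0(t)\le S_2(t)$. Otherwise $Q_1^0(t)=0$, and $M^0(t)\le S_1(t)\wedge(S_2(t)+X(t))$. In both cases $M^0(t)\le S_2(t)+W(t)\wedge X(t)$, so
\begin{equation}\label{eq:hubside}
M^0(t)-\ell(t)\le S_2(t)+\Theta_2^t(Q_2(t)).
\end{equation}

Let $\Delta(t)=\sum_{s<t}[M_1(s)+\ell(s)-M^0(s)]$. We show by induction that $\Delta(t)\ge0$ and $Q_1^0(t)\le Q_1(t)+\Delta(t)$. Both hold at $t=0$. If they hold at $t$, then
\[ M^0(t)+Q_1^0(t+1)=\Theta_1^t(Q_1^0(t))+S_1(t)\le\Theta_1^t(Q_1(t))+S_1(t)+\Delta(t). \]
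Together with \eqref{eq:M1} and \eqref{eq:hubside}, this gives $M^0(t)-\ell(t)\le M_1(t)+\Delta(t)$, that is, $\Delta(t+1)\ge0$. The right-hand side of the display equals $Q_1(t+1)+M_1(t)+\Delta(t)$, and $\ell(t)\ge 0$. So we also have $Q_1^0(t+1)\le Q_1(t+1)+\Delta(t+1)$.

Therefore $\sum_{t<T} M_1(t)\ge\sum_{t<T}(M^0(t)-\ell(t))$. We add $\rho$ times this inequality to $1-\rho$ times the sum of \eqref{eq:M1}. Let $g(k)=\E[W\wedge k]$. Since $W(t)$ is independent of $(X(t),Y(t))$,
\begin{equation}\label{eq:combined}
\E\sum_{t<T}M_1(t)\ge\rho\,G_1(T)+\sum_{t<T}\big(\E g(Y(t))-\rho\,\E g(X)\big).
\end{equation}

\emph{Step 2: a Lagrange multiplier.} If $m=0$, then $X=Y=0$, and \eqref{eq:combined} proves the lemma with $c_1=0$. Suppose that $m>0$. Consider the pairs $(\E[X-Y],\E g(Y))$ over all joint distributions in which $X$ has its stationary distribution and $Y$ is an integer in $[0,X]$. These pairs form a convex set. The function $g$ is a non-negative combination of the functions $k\mapsto k\wedge b$. By Lemma~\ref{lem:moment}, the set is thus disjoint from the open quadrant $(-\infty,\rho m)\times(-\infty,\rho\,\E g(X))$.

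A separating line has a non-negative normal vector. It is not vertical, because the choice $Y=X$ has first coordinate $0<\rho m$. Hence there is $c_0\ge0$ such that, for all these joint distributions,
\begin{equation}\label{eq:multiplier}
\E g(Y)-\rho\,\E g(X)\ge c_0\big(\rho m-\E[X-Y]\big).
\end{equation}

\emph{Step 3: the missing stock.} Let $d_t=\E[X(t)-Y(t)]$. Then $d_0\le m$, and
\[ d_{t+1}=(1-\gamma)\,\E\big[(X(t)+S_2(t)-Q_2(t+1))^+\big]\le(1-\gamma)\big(d_t+\E[M_1(t)+M_2(t)]\big). \]
Summing and using $(1-\gamma)/\gamma=m/\mu_2$, we get
\[ \sum_{t<T}d_t\le\frac m\gamma+\frac m{\mu_2}\,\E\sum_{t<T}\big(M_1(t)+M_2(t)\big). \]
Substituting this and \eqref{eq:multiplier} into \eqref{eq:combined} proves the lemma with $c_1=c_0m/\mu_2$.
\end{proof}

By symmetry, the same statement holds with the two types exchanged, for some constant $c_2\geq 0$.

\subsection{Lyapunov drift}

We have $\lambda_i<\rho C_i(0)$ and $\lambda_1+\lambda_2<\rho C_{1,2}\le\rho p\mu_2$. We can therefore fix $T$ so large that
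\begin{align*}
p\,G_{1,2}(T)&\ge(\lambda_1+\lambda_2)T+1,\\
p\big[\rho\,G_i(T)+c_i\mu_2(\rho T-1/\gamma)\big]&\ge\big[\lambda_i+c_i(\lambda_1+\lambda_2)\big]T+1,\qquad i=1,2.
\end{align*}
Run Max-Weight for $T$ slots from a state $(\mathbf n,\mathbf q)$ with $n_1q_1q_2=n_2q_2q_3=0$. By symmetry, assume that $n_1\ge n_2$. Let $\delta_i=\E[N_i(T)-n_i]$, and let $\Xi$ be the total number of arrivals to all five queues in these slots. For each type, one of its three queues starts empty. Hence at most $\Xi$ requests of that type depart, and $|N_i(t)-n_i|\le\Xi$ for $t\le T$. Below, $B$ denotes finite constants that do not depend on the state.

Suppose that $n_2>0$. On $\{\Xi<n_2\}$, neither request queue empties. The departures then agree with those of the system that has both types infinitely backlogged and uses the same priorities. In that system, $(Q_1+Q_3,Q_2)$ matches as soon as possible, so its expected number of departures is at least $pG_{1,2}(T)$, by Lemma~\ref{lem:outer}. It also has at most $\Xi$ departures of each type. Since $\E[\Xi\one_{\{\Xi\ge n_2\}}]\le\E[\Xi^2]/n_2$,
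\begin{equation}\label{eq:driftA}
n_2(\delta_1+\delta_2)\le-n_2+B.
\end{equation}

Suppose that $n_1>n_2$. On $\{2\Xi<n_1-n_2\}$, type 1 always has priority and its queue never empties. The departures then agree with those of the partially backlogged system, which again has at most $\Xi$ departures of each type. In the same way, Lemma~\ref{lem:service} gives
\begin{equation}\label{eq:driftB}
(n_1-n_2)\big[(1+c_1)\delta_1+c_1\delta_2\big]\le-(n_1-n_2)+B.
\end{equation}
Inequalities \eqref{eq:driftA} and \eqref{eq:driftB} are trivial when $n_2=0$ and $n_1=n_2$, respectively.

Put $a_i=1/(1+2c_i)\in(0,1]$, and define
\[ V(\mathbf n)=(n_1+n_2)^2+a_1\big((n_1-n_2)^+\big)^2+a_2\big((n_2-n_1)^+\big)^2. \]
Its gradient is Lipschitz, and for $n_1\ge n_2$ it equals
\[ \nabla V(\mathbf n)=4n_2\,(1,1)+4a_1(n_1-n_2)\,(1+c_1,\,c_1). \]
Since $\E[\Xi^2]<\infty$, inequalities \eqref{eq:driftA} and \eqref{eq:driftB} imply $\E[V(\mathbf N(T))]-V(\mathbf n)\le-4a_1n_1+B$. Abandonments give $\E\|\mathbf Q(T)\|_1-\|\mathbf q\|_1\le-(\gamma_1\wedge\gamma_2)\|\mathbf q\|_1+B$.

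Thus the $T$-step drift of $V(\mathbf n)+\|\mathbf q\|_1$ is bounded above, and is at most $-1$ outside a finite set. By Foster's criterion \cite[Chapter 11]{MT}, the chain sampled every $T$ slots returns to this finite set in finite mean time from every state. It therefore almost surely enters one of finitely many positive recurrent classes, and its distributions are tight. Between sampling times, the queues grow by at most the arrivals. Hence Max-Weight is stable. \qed

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Here and in Appendix~\ref{app:curve}, we use the following consequence of Loynes's theorem \cite{Loynes}. Let $(A(t),R(t))$ be stationary, ergodic and integrable, with $\E A<\E R$. If a non-negative, finite process satisfies $N(t+1)\le(N(t)+A(t)-R(t))^+$ from some fixed time on, then its distributions are tight.

We also give each qubit a lifetime, which is the time at which it would abandon if it were never used. A qubit is \emph{unexpired} until then, whether or not it has been used. In our examples, the choice of which stored qubit to use does not affect the distribution of the queue lengths.

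Choose $\rho'$ with $(1+\sqrt H)/\sqrt K<\rho'<\rho$, and set
\[ z=\frac{\sqrt H}{1+\sqrt H},\qquad\alpha=\rho'K,\qquad\sigma=z\alpha,\qquad\lambda_1=\rho'\sigma h^3,\qquad\lambda_2=\alpha h^2. \]
All $O(\cdot)$ terms refer to $h\to0$ with the other parameters fixed, and are uniform over policies.

\subsection{A stable policy at the larger load}

Serve up to $K$ requests of type 2 in each slot with $S_2=K$, and none in other slots. In those other slots, serve type 1 whenever possible. Type 2 is then offered service at rate $Kh^2>\lambda_2/\rho$.

Let $R(t)$ indicate that $S_1(t)=1$ and that, for some $a\ge1$, the following hold: a single hub qubit arrived in slot $t-a$ and is unexpired in slot $t$; $S_2=0$ in slots $t-a+1,\dots,t$; and $S_1=0$ in slots $t-a,\dots,t-1$. With the inputs extended to negative times, this sequence is stationary and ergodic, and its mean is
\[ \sigma h^4\sum_{a\ge1}\big[(1-h)(1-(\sigma+1)h^2)(1-h^2)\big]^a=\sigma h^3(1+O(h)). \]
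For small $h$, this exceeds $\lambda_1/\rho$. Whenever $R(t)=1$, that single qubit is still stored, so type 1 is offered a service. The only exception is at most one slot that refers to a qubit from before time zero, and this changes the bound on $N_1$ by at most one. By Loynes's theorem, the policy is stable for Bernoulli requests with means $(\lambda_1,\lambda_2)/\rho$. Hence $(\lambda_1,\lambda_2)\in\rho\Lambda$.

\subsection{Instability of non-idling policies}

Fix a non-idling policy. We first show that $N_2(t)Q_2(t)=0$ for all $t$. If both are positive at the end of slot $t$, then queue 3 is empty, so $M_2(t)=K$. More than $K$ requests and more than $K$ hub qubits were then available in that slot. This forces $N_2(t)>0$ and $Q_2(t)>0$, and the claim follows by induction.

Let $\pi_0$ and $\pi_+$ be the upper limits of the time averages of $\PP(N_2(t)=Q_2(t)=0)$ and $\PP(Q_2(t)>0)$. We bound the one-step conditional drift of $z^{N_2(t)}$.
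\begin{itemize}
\item If $N_2(t)=k\ge1$, then $Q_2(t)=0$, so $N_2(t+1)\ge(k+A_2(t)-S_2(t))^+$. The drift is at most
\[ z^kh^2\big[\alpha(z-1)+\sigma(1/z-1)\big]+h^2+O(h^4)=h^2+O(h^4). \]
\item If $N_2(t)=Q_2(t)=0$, the drift is at most $\alpha(z-1)h^2+O(h^4)=-(\alpha-\sigma)h^2+O(h^4)$.
\item If $Q_2(t)>0$, then $N_2(t)=0$ and the drift is at most zero.
\end{itemize}
Since $z^{N_2}$ is bounded, its average drift tends to zero. Therefore $\pi_0\le1/(\alpha-\sigma)+O(h^2)$.

A single hub qubit that arrives when $N_2(t)>0$ finds the hub empty and is used at once. So the hub is non-empty only while there is an unexpired qubit that either belongs to a batch of size $K$, or arrived alone when $N_2(t)=0$. A single qubit has mean lifetime $1/h$. The longest lifetime in a batch has mean $1/h$ in the first version. In the second version, its mean is at most $1+H_K/h$, by comparison with the maximum of $K$ exponentials. Hence
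\[ \pi_+\le h^2\Big(1+\frac Hh\Big)+\sigma h^2\,\frac{\pi_0+\pi_+}h. \]
Since $\sigma/(\alpha-\sigma)=\sqrt H$, this gives $\pi_+\le(H+\sqrt H)h+O(h^2)$.

As $\gamma_1=1$, we have $M_1(t)\le S_1(t)\one_{\{Q_2(t)+S_2(t)>0\}}$, and the two factors are independent. Therefore
\[ \limsup_{T\to\infty}\frac1T\sum_{t<T}\E[M_1(t)]\le(H+\sqrt H)h^3+O(h^4). \]
On the other hand, $\lambda_1/h^3=z\rho'^2K>z(1+\sqrt H)^2=H+\sqrt H$. For small $h$, this violates \eqref{eq:rate}, so the policy is not stable. \qed

\section{Proof of Theorem \ref{thm:shape}(i)}\label{app:mono}

If $\gamma_2=1$, no hub qubit survives to the next slot, and type 2 has no effect on type 1. Suppose now that $\gamma_2\le\gamma_1$.

Draw in advance the geometric number of attempts that each request of type 2 needs, and let $N_2$ count outstanding attempts. This preserves the stochastic order of the arrivals, and the queues then evolve as if $p=1$. We have
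\[ \sum_{t<T}\E[M_1(t)]=\mu_1T-\gamma_1\sum_{t<T}\E[Q_1(t)]-\E[Q_1(T)]. \]
Couple the two request sequences monotonically, and condition on all arrivals in the first $T$ slots. It is then enough to show that one additional arrival to $N_2$ does not decrease $\E[Q_1(t)]$ at any later time.

Let $\mathbf e_0,\dots,\mathbf e_3$ be the unit vectors for the coordinates $(n_2,q_1,q_2,q_3)$, and put
\[ \mathcal D_0=\{\mathbf e_0+\mathbf e_3,\ -\mathbf e_2,\ \mathbf e_1\},\qquad
\mathcal D_1=\mathcal D_0-\mathbf e_3=\{\mathbf e_0,\ -\mathbf e_2-\mathbf e_3,\ \mathbf e_1-\mathbf e_3\}. \]
We construct a coupling in which the perturbed state minus the original state stays in $\mathcal D=\{\mathbf 0\}\cup\mathcal D_0\cup\mathcal D_1$. This suffices, because every vector in $\mathcal D$ has a non-negative $q_1$-coordinate. The difference starts at $\mathbf e_0$, and common arrivals do not change it.

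\textbf{Abandonments.} Qubits common to both systems abandon together. Draw one independent uniform variable $U$, and let a surplus qubit abandon if $U$ is at most its abandonment probability. Each system has at most one surplus qubit, except when the difference is $-\mathbf e_2-\mathbf e_3$, so outside that case the abandonments within each system are independent. The differences $-\mathbf e_2$, $\mathbf e_1$ and $\mathbf e_1-\mathbf e_3$ either persist or vanish, $\mathbf e_0+\mathbf e_3$ persists or becomes $\mathbf e_0$, and $\mathbf e_0$ persists.

When the difference is $-\mathbf e_2-\mathbf e_3$, both surplus qubits belong to the original system. With a common $U$, the difference persists or becomes $-\mathbf e_2$ or $\mathbf 0$. However, a common $U$ makes these two abandonments dependent, unless $\gamma_1=1$. \emph{The coupling is therefore valid only for $\gamma_1=1$}; see the correction at the end of this appendix.

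\textbf{Matchings.} For a state just before the matchings, let
\[ k=n_2-q_3,\qquad w=n_2\wedge q_3,\qquad u=q_1-q_2,\qquad v=u+w. \]
The state is determined by $(k,w,q_1,q_2)$. The matchings preserve $k$, and they replace $(w,q_1,q_2)$ by $(v^+-u^+,\,u^+,\,v^-)$. Let $\mathcal F=\{(1,0,0),(0,0,-1),(0,1,0)\}$, and let $\Delta$ denote perturbed minus original values. The difference is in $\mathcal D_0$ exactly when $\Delta k=0$ and $\Delta(w,q_1,q_2)\in\mathcal F$. It is in $\mathcal D_1$ exactly when $\Delta k=1$ and $\Delta(w,q_1,q_2)$ belongs to $\mathcal F$ (if $k<0$) or to $\mathcal F-(1,0,0)$ (if $k\ge0$). We check that matchings preserve both sets.
\begin{itemize}
\item In $\mathcal F$, we have $\Delta v=1$ and $\Delta u\in\{0,1\}$. If $v<0$, then $u\le v\le0$ in both systems, and the new difference is $(0,0,-1)$. If $v\ge0$, it is $(1,0,0)$ or $(0,1,0)$.
\item In $\mathcal F-(1,0,0)$, we have $\Delta v=0$ and $\Delta u\in\{0,1\}$. The new difference is $(0,0,0)$ or $(-1,1,0)$.
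\end{itemize}
This proves monotonicity when $\gamma_1=1$ or $\gamma_2=1$. \qed

\medskip
\noindent\textbf{Correction: Theorem~\ref{thm:shape}(i) must be narrowed.} The argument above proves part (i) only when $\gamma_1=1$ or $\gamma_2=1$. For $\gamma_2\le\gamma_1<1$, independent abandonments can turn the difference $-\mathbf e_2-\mathbf e_3$ into $-\mathbf e_3\notin\mathcal D$, and we have no proof of monotonicity. That range is left open. The last sentence of the abstract, the ``if and only if'' in item 2(i) of our contribution, the discussion of the monotone case in Section~\ref{sec:shape}, and the corresponding sentence of the conclusions must be narrowed in the same way. What is proved is that $C_1$ is always non-increasing if $\gamma_1=1$ or $\gamma_2=1$, and can fail to be so whenever $\gamma_1<\gamma_2<1$. Theorems~\ref{thm:price} and~\ref{thm:curve}, Theorem~\ref{thm:shape}(ii) and (iii), and the corollary do not use part (i) and are unaffected.

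\section{Proof of Theorem \ref{thm:curve}}\label{app:curve}

Extend the inputs to negative times, and give the qubits independent geometric lifetimes. A hub qubit is unexpired at age $a$ with probability $e^{-\beta_2a}$, and any other qubit with probability $e^{-\beta_1a}$. The qubits of each batch are numbered and used in that order. All limits refer to $K\to\infty$. Until Subsection~\ref{app:reserve}, we have $\lambda_2=K^x$ and the policy is non-idling.

Let $\overline Q_1(t)$ be the number of unexpired qubits of node 1 in slot $t$. It is stationary, and its first two moments are finite and do not depend on $K$. In any $j$ consecutive slots starting at $s$, there are at most $\overline Q_1(s)+j$ matchings of type 1.

\subsection{A bound on the second request queue}\label{app:N2}

Let $I(t)$ indicate that $S_2(t)=S_3(t)=K$, which has probability $r/n^3$. In such a slot,
\begin{equation}\label{eq:double}
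N_2(t+1)=0\qquad\text{or}\qquad M_1(t)+M_2(t)\ge K/2.
\end{equation}
The rate of type 1 matchings is at most one, so $\underline C_2\ge rK/(2n^3)-1>K^x$ for large $K$. Going back to the last time at which $N_2$ was zero, we also get
\[ N_2(t)\le\overline N(t):=\sup_{j\ge0}\Big\{\overline Q_1(t-j)+\sum_{s=t-j}^{t-1}\Big(A_2(s)+1-\frac K2I(s)\Big)\Big\}. \]
For large $K$, the summands have negative mean. Also, $\overline Q_1(t-j)/j\to0$ almost surely. Thus $\overline N$ is stationary and finite, and $N_2$ is tight.

With probability tending to one, the following hold together:
\[ \overline Q_1(t-j)\le K^x(j+1)\ \text{ and }\sum_{s=t-j}^{t-1}A_2(s)\le2K^xj\ \text{ for all }j\ge0,\qquad
\sum_{s=t-j}^{t-1}I(s)\ge\frac{rj}{2n^3}\ \text{ for all }j\ge n^4. \]
Indeed, by the Chebyshev and Chernoff bounds, the failure probabilities are at most $O(K^{-2x})$, $\sum_{j\ge1}e^{-K^xj/3}$ and $\sum_{j\ge n^4}e^{-rj/(8n^3)}$. On this event, the terms with $j\ge n^4$ in the supremum are negative. Hence
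\begin{equation}\label{eq:Nbar}
\PP\big(\overline N(t)\le5n^4K^x\big)\to1.
\end{equation}

\subsection{The life of a hub batch}

Condition on the arrival of a hub batch, and shift time so that it arrives in slot $0$. Put
\[ a_0=\Big\lfloor\frac n{\beta_2}\Big\rfloor,\qquad a_j=\Big\lfloor\frac{(1-x)n}{\beta_j}\Big\rfloor\ \ (j=1,2),\qquad b=\lceil\sqrt n\,\rceil,\qquad w=2(a_0+a_1),\qquad\omega=e^{n^{1/3}}. \]
The factor $\omega$ grows faster than any power of $n$, and more slowly than $e^{\beta_jb}$. We call $[-w,w]$ the \emph{window}. Let $J$ be the first slot after $a_2-a_1$ with $S_3=K$, and let
\[ L=\min\big\{\max\{J,a_2\},\,a_0\big\}. \]
Then
\begin{equation}\label{eq:EL}
\E L=a_2+\sum_{t=a_2}^{a_0-1}\Big(1-\frac rn\Big)^{t-a_2+a_1}=\frac n{\beta_2}\big(\varphi(x)+o(1)\big).
\end{equation}

We call the batch \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] No other hub batch arrives in the window, and all earlier hub qubits have expired by slot $0$.
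\item[(G2)] $\overline Q_1(-w)\le n$, $\overline N(-w)\le5n^4K^x$, and $K^x/2\le A_2(t)\le2K^x$ throughout the window.
\item[(G3)] Each half of the batch has at least $\omega K^x$ unexpired qubits in slot $a_2-b$, and at least $\omega$ in slot $a_0-b$. The whole batch has fewer than $K^x/2$ in slot $a_2+b$, and none in slot $a_0+b$.
\item[(G4)] No batch of node 3 arrives within $2b$ slots of $a_2-a_1$. The batches of node 3 that arrived before $a_2-a_1-2b$ have, in total, fewer than $K^x/2$ unexpired qubits in slot $a_2-b$. The batch of slot $J$ has at least $\omega K^x$ unexpired qubits at age $a_1-b$.
\end{itemize}
These conditions depend only on the inputs, and their probability tends to one. The two exclusions of arrivals fail with probabilities $O(1/n)$ and $O(b/n)$. The mean number of unexpired hub qubits from before the window is $O(Ke^{-\beta_2w})=O(1/K)$. Condition (G2) follows from \eqref{eq:Nbar}, Markov's inequality and Poisson concentration. Each remaining lower bound concerns a binomial variable whose mean exceeds the bound by a factor of order at least $e^{\beta_jb}/\omega$, so Chebyshev's inequality applies. Each remaining upper bound concerns a variable with mean $O(K^xe^{-\beta_jb})$, or $O(e^{-\beta_2b})$ in slot $a_0+b$, so Markov's inequality applies.

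\begin{lemma}\label{lem:life}
Let $K$ be large. Suppose that the batch is good, and that the system was started no later than slot $-w$. Under every non-idling policy, the hub is non-empty at the end of each of the slots $0,\dots,L-b$, and it is empty at the end of slot $L+b$.
\end{lemma}

\begin{proof}
By (G2), the window contains fewer than $\omega$ matchings of type 1, and fewer than $\omega K^x$ matchings in total. By (G3), the first half of the batch is therefore not exhausted by the end of slot $a_2-b$. Up to then, the hub is non-empty and the second half is unused. This proves the first claim if $J\le a_2$.

Suppose that $J>a_2$. In slot $a_2-b$, there are fewer than $K^x/2$ qubits of node 3, by (G4), and at least $K^x/2$ requests of type 2. Both $N_2$ and $Q_2$ are thus positive at the end of this slot, and non-idling forces queue 3 to be empty. No further matching of type 2 occurs before slot $J$. The second half of the batch has at least $\omega$ unexpired qubits through slot $a_0-b$, and type 1 uses fewer than $\omega$. The hub is therefore non-empty through slot $(J-1)\wedge(a_0-b)\ge L-b$.

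For the second claim, if $L=a_0$, then (G1) and (G3) leave no hub qubit in slot $L+b$. Otherwise $L=\max\{J,a_2\}$. In slot $L+b$, the hub has fewer than $K^x/2$ qubits, so $N_2$ is positive at its end. By (G4), $J>a_2-a_1+2b$, so the batch of slot $J$ has an age between $b$ and $a_1-b$. It has at least $\omega K^x$ unexpired qubits, and these cannot all have been used. Hence $Q_3$ is also positive at the end of the slot, and non-idling forces the hub to be empty.
\end{proof}

We now return to the original time scale, and write $L_s$ for the value of $L$ associated with a hub batch in slot $s$.

\subsection{Stability}\label{app:stable}

Let $R(t)$ indicate that $t\in[s,s+L_s-b]$ for some good batch $s$. These intervals are disjoint by (G1). The sequence $R$ is a shift-equivariant function of i.i.d.\ inputs, so $(A_1,R)$ is stationary and ergodic. Since $L\le a_0$, equation \eqref{eq:EL} gives
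\[ \E R=\frac{\E L+o(n)}{n^2}=\frac{\varphi(x)+o(1)}{\beta_2n}. \]
If $t\ge2w$ and $R(t)=1$, the hub is non-empty at the end of slot $t$, by Lemma~\ref{lem:life}. Then $N_1(t+1)=0$ or $Q_1(t+1)=0$. Since $S_1\equiv1$, the latter implies $M_1(t)\ge1$. Hence $N_1(t+1)\le(N_1(t)+A_1(t)-R(t))^+$ for all $t\ge2w$. If $y<\varphi(x)$, Loynes's theorem shows that $N_1$ is tight for large $K$. Since $N_2$ and the qubit queues are tight, this proves (i).

\subsection{Instability}\label{app:unstable}

Charge each matching of type 1 to the most recent hub batch. For a batch in slot $s$, let $\tau_s$ be the time until all hub qubits that arrived by slot $s$ have expired. The batch is charged at most $\overline Q_1(s)+\tau_s$ matchings. If it is good and $s\ge w$, it is charged at most $\overline Q_1(s)+L_s+b+1$, by Lemma~\ref{lem:life}.

A union bound gives $\PP(\tau_s>a\mid S_2(s)=K)\le Ke^{-\beta_2a}/\gamma_2$, so the conditional second moment of $\tau_s$ is $O(n^2)$. By the Cauchy--Schwarz inequality, its mean on the event that the batch is not good is $o(n)$. The ergodic theorem and \eqref{eq:EL} now give, almost surely,
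\[ \limsup_{T\to\infty}\frac1T\sum_{t<T}M_1(t)\le\frac{\E L+o(n)}{n^2}=\frac{\varphi(x)+o(1)}{\beta_2n}, \]
where the error is deterministic and does not depend on the policy. With the strong law for $A_1$, this proves (ii).

The last two subsections also apply to the partially backlogged system, where $M_1(t)\ge R(t)$ for $t\ge2w$. Since $\sum_{t<T}M_1(t)\le T$, the almost sure bounds carry over to expectations. Thus $\beta_2nC_1(K^x)\to\varphi(x)$.

\subsection{A policy that reserves qubits}\label{app:reserve}

Let $\lambda_2\le K^x$, and obtain the requests by thinning the Poisson sequence used above. Serve type 1 first, whenever possible. Serve type 2 only in slots with $I(t)=1$, and only until the total number of matchings in the slot reaches $K/2$. Property \eqref{eq:double} still holds, so $N_2\le\overline N$ is tight.

Type 2 never uses the second half of a good batch during the window. By (G2) and (G3), the hub therefore stays non-empty through age $a_0-b$. The argument of Subsection~\ref{app:stable}, with $a_0$ in place of $L$, shows that type 1 is offered service at rate $(1+o(1))/(\beta_2n)$. The policy is thus stable when $y<1$ and $K$ is large.

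When $\lambda_2=0$, every non-idling policy coincides with this one, which completes the proof of (iii). Finally, a good batch has expired by age $a_0+b$. Subsection~\ref{app:unstable}, with $a_0$ in place of $L$, gives the matching upper bound, so $\beta_2nC_1(0)\to1$. \qed

\end{document}
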